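\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite,enumerate}
\usepackage{algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\gf}{\overline{\nabla\mathbf f}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Optimal Complexity of Decentralized Nonconvex Composite Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Decentralized Federated Learning (DFL), $n$ clients train a common model by exchanging messages with their neighbors. We study smooth nonconvex losses with a shared weakly convex regularizer, on a network with spectral gap $1-\lambda$, when each client evaluates $K$ stochastic gradients per communication round. The best known upper and lower bounds differ by logarithmic factors even without a regularizer. We close this gap by improving both. If the weak-convexity modulus is $\mathcal O(L)$ and $1/2\le\lambda\le1-n^{-2}$, the optimal number of rounds for an expected $\epsilon$-stationary point is
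\[
\Theta\left(\frac{L\Delta\sigma^2}{nK\epsilon^2}+\frac{L\Delta}{\epsilon\sqrt{1-\lambda}}\log\Big(e+\min\Big\{\frac{(1-\lambda)\sigma^2}{K\epsilon},\,n\sqrt{1-\lambda}\Big\}\Big)\right),
\]
where $L$, $\Delta$ and $\sigma^2$ are the smoothness constant, the initial gap and the gradient variance. The upper bound is attained by a proximal tracking method with Polyak or Nesterov momentum, under arbitrary data heterogeneity. The lower bound holds for all randomized algorithms, already on smooth problems. It shows that gradient noise makes a logarithmic communication overhead unavoidable.
\end{abstract}

\begin{IEEEkeywords}
Decentralized federated learning, Nonconvex composite optimization, Momentum tracking, Lower bounds
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), clients fit one model to data that stay on their devices, and they save communication by computing several stochastic gradients between exchanges \cite{mcmahan}. Decentralized FL (DFL) also dispenses with the server, so that messages travel only along the edges of a graph. The training time then depends on how many gradients a client can evaluate between exchanges and on how fast the graph spreads information.

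Sparsity penalties and constraints add a nonsmooth term to the loss. The resulting problem is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d}\ \phi(x)=f(x)+\beta h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
with $L$-smooth local losses $f_i$, a $\rho$-weakly convex regularizer $h$, and a weight $\beta>0$. Zhou et al.\ \cite{zhou} proposed DEPOSITUM for \eqref{eq:problem}. Its clients draw $B$ samples per iteration and communicate every $T_0$ iterations. With their parameter schedule, convex $h$, and a small spectral gap $1-\lambda$, their main theorem bounds the stationarity measure after $T$ iterations by
\begin{equation}\label{eq:old}
\mathcal O\left(\frac1{\sqrt{nT}}+\frac{nT_0^4}{B(1-\lambda)^4T}\right).
\end{equation}
This paper determines the best bound that any method can achieve with the same resources.

\noindent\textbf{Related Work.}
Write $\chi=(1-\lambda)^{-1/2}$, and let $\epsilon$ bound a squared stationarity measure. The transient time of a method is the number of iterations after which it matches the rate of centralized mini-batch SGD. For weakly convex $h$, the normal-map method norM-ED \cite{norm} has transient time $\mathcal O(n^3\chi^4)$, the shortest that we know of. Linear speedup with a server is established in \cite{fednmap}. For convex $h$, Prox-DASA-GT \cite{xiao} achieves linear speedup with constant batches, and accelerated ProxGT-SA \cite{xin} needs $\mathcal O(L\Delta\sigma^2/(n\epsilon^2))$ samples per client and $\mathcal O(\chi L\Delta\epsilon^{-1}\log n)$ rounds. Fewer samples suffice under mean-squared smoothness \cite{xin,deepstorm}, which is not assumed here.

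For $h\equiv0$, Lu and De Sa \cite{lu} and Yuan et al.\ \cite{yuan} proved that zero-respecting methods need $\Omega(L\Delta\sigma^2/(n\epsilon^2))$ samples per client and $\Omega(\chi L\Delta/\epsilon)$ rounds. Their algorithms, DeTAG and MG-DSGD, match these bounds up to logarithmic factors. Huang and Pu \cite{lmt} attain the optimal round count when sufficiently many local steps are allowed. These results leave open whether the two lower bounds can be attained together.

Tyurin and Richt\'arik \cite{tyurin} give graph-dependent lower bounds. For homogeneous data they analyze a random propagation process close to ours, but their bound loses a factor $1+\log n$, which is the size of the effect studied here. Their heterogeneous bound involves the diameter of the graph, in a class where only the average $f$ must be $L$-smooth. Kovalev et al.\ \cite{kovalev} use subdivided expanders to show that a logarithm of the ratio between local and global smoothness is necessary in deterministic strongly convex optimization; see \cite{yarmoshik} for time-varying graphs. We use the same family of graphs. Our logarithm has a different cause: it appears although every $f_i$ is $L$-smooth, and it vanishes when $\sigma=0$.

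\noindent\textbf{Contributions.}
\begin{itemize}
\item We propose Proximal Filtered Momentum Tracking (Prox-FMT). Under the assumptions and the sampling and communication budget of \cite{zhou}, it improves \eqref{eq:old} to
\[
\mathcal O\left(\frac1{\sqrt{nBT}}+\frac{T_0\log(e+n\sqrt{1-\lambda})}{\sqrt{1-\lambda}\,T}\right)
\]
for a stronger stationarity measure (Theorem \ref{t1} and Corollary \ref{c1}). For weakly convex $h$, the gain over \cite{zhou,norm} is polynomial in $n$ and $\chi$. For convex or zero $h$, the gain over \cite{xin,lu,yuan} is logarithmic. In particular, no logarithm remains on rings.
\item We prove a lower bound for all randomized algorithms with unrestricted messages (Theorem \ref{t2}). It exceeds the bounds of \cite{lu,yuan} by a factor that can be of order $\log n$. It matches our upper bound up to an absolute constant when $\beta\rho=\mathcal O(L)$.
\item As consequences, we obtain the optimal transient time and the amount of local computation that is necessary and sufficient for the noiseless round complexity (Corollary \ref{c2}).
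\end{itemize}

\noindent\textbf{Notation.}
Bold letters denote stacked vectors $\mathbf u=[u_1;\cdots;u_n]$, with mean $\bar u$ and normalized norm $|\mathbf u|=\|\mathbf u\|/\sqrt n$. An $n\times n$ matrix $A$ acts on them as $A\otimes I_d$. Its spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. Let $J=\mathbf 1\mathbf 1^\top/n$ and $\mathbf u_\perp=\mathbf u-J\mathbf u$. The vector $\nabla\mathbf f(\x)$ stacks the gradients $\nabla f_i(x_i)$, and $\gf(\x)$ is their mean. The letters $c,C,c_0,C_0,\ldots$ denote positive absolute constants; those without an index may change between occurrences.

\section{Problem Formulation and Preliminaries}
The clients are the vertices of a connected undirected graph $\mathcal G$. Client $i$ has the loss $f_i(x)=\E_{\xi\sim\mathcal D_i}F_i(x,\xi)$, and no relation among the distributions $\mathcal D_i$ is assumed. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. We write $\partial\phi=\nabla f+\beta\partial h$ for the limiting subdifferential and, for $\alpha\beta\rho<1$,
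\[
P(z)=\arg\min_x\Big\{\beta h(x)+\frac1{2\alpha}\|x-z\|^2\Big\}.
\]

\begin{defn}[Decentralized Algorithm]\label{d:alg}
In each round, every client makes at most $K$ adaptive queries $x\mapsto\nabla F_i(x,\xi)$ and then sends arbitrary messages to its neighbors. After $R$ rounds, client $i$ outputs a point $x_i$. The clients know the network, $h$, the problem constants and a starting point $x_0$, and they share a random seed. Finitely many stochastic gradients at $x_0$ may be made known to all clients at no cost.
\end{defn}
The schedule of \cite{zhou} corresponds to $K=BT_0$ and $T=RT_0$. The last clause covers the initial synchronization assumed there. Remark \ref{r:sync} shows how to do without it.

\noindent\textbf{Momentum as a Weighted Average.}
Let $\gamma\in[0,1)$, $\theta=1-\gamma$ and $\bm\mu^0=\bm\nu^0=\g^0$. With $\bm\mu^s=\gamma\bm\mu^{s-1}+\theta\g^s$, the two momentum rules of \cite{zhou} are
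\begin{equation}\label{eq:mom}
\text{Polyak: }\ \bm\nu^s=\bm\mu^s,\qquad\qquad\text{Nesterov: }\ \bm\nu^s=\gamma\bm\mu^s+\theta\g^s.
\end{equation}
Put $\g^k=\g^0$ for $k<0$. Both rules then read $\bm\nu^s=\sum_{l\ge0}a_l\g^{s-l}$. For Polyak momentum, $a_l=\theta\gamma^l$. For Nesterov momentum, $a_0=1-\gamma^2$ and $a_l=\theta\gamma^{l+1}$ for $l\ge1$. With $A_l=\sum_{k\ge l}a_k$, we only use that
\begin{equation}\label{eq:weights}
2\theta\ge a_0\ge a_1\ge\cdots\ge0,\qquad A_0=1,\qquad A_l\le\gamma^l.
\end{equation}

\section{Algorithm Development}
We work under the assumptions of \cite{zhou}.

\begin{assum}\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz. The function $h$ is proper, closed and $\rho$-weakly convex, and $\phi(x_0)-\inf\phi\le\Delta<\infty$.
\end{assum}
\begin{assum}\label{a2}
The matrix $W=[w_{ij}]$ is symmetric and stochastic. It is positive exactly on the diagonal and on the edges of $\mathcal G$, and $\|W-J\|\le\lambda$ with $\lambda\in[1/2,1)$.
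\end{assum}
\begin{assum}\label{a3}
Each query uses a fresh independent sample. For all $i$ and $x$, $\E\nabla F_i(x,\xi)=\nabla f_i(x)$ and $\E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assum}
Networks with $\|W-J\|<1/2$ are covered by taking $\lambda=1/2$.

A mixing operator $Q$ has two tasks. It contracts the disagreement caused by heterogeneity, at the rate $\|Q-J\|$. It also averages noise that is independent across clients, and the relevant quantity for this is
\[
\omega=\frac1n\|Q-J\|_F^2.
\]
Our analysis needs only $\|Q-J\|\le1/4$, and the noise enters through $\omega$. The next lemma gains a factor $1/\chi$ in $\omega$ at the cost of $\mathcal O(\chi)$ rounds. This gain is needed to match the lower bound.

\begin{lem}\label{l:filter}
Let Assumption \ref{a2} hold and let $b\ge1$. There is a matrix $Q$ with
\[
QJ=JQ=J,\qquad\|Q-J\|\le\frac1{4\sqrt b},\qquad\omega\le\frac1{b\chi},
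\]
which can be applied in $m$ rounds, where $\chi\le m\le C\chi\log(e+b)$. In each round, a client sends at most one vector to each neighbor. If all edge weights are at least $w_{\min}$, then $Q$ can be chosen as a polynomial in $W$, with at most $6\chi/\sqrt{w_{\min}}$ additional rounds.
\end{lem}
In general, $Q$ averages within clusters of radius $\mathcal O(\chi)$ and then applies Chebyshev gossip \cite{scaman}. By the last statement, gossip alone suffices for Metropolis weights on graphs of bounded degree.

\begin{algorithm}[ht]
\caption{Prox-FMT}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} $x_i^0=x_0$; $g_i^0$ is the mean of $M_0$ stochastic gradients at $x_0$; $\mu_i^0=\nu_i^0=g_i^0$; $y_i^0=\bar g^0$.
\FOR{$s=1,\ldots,S$}
\STATE $\z^s=Q\x^{s-1}-\alpha\y^{s-1}$, and $x_i^s=P(z_i^s)$ for each $i$.
\STATE Let $g_i^s$ be the mean of $M$ stochastic gradients of $f_i$ at $x_i^s$.
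\STATE Compute $\bm\nu^s$ by either rule in \eqref{eq:mom}.
\STATE $\y^s=Q(\y^{s-1}+\bm\nu^s-\bm\nu^{s-1})$.
\ENDFOR
\STATE \textbf{Output:} $\x^s$, for a common index $s$ drawn uniformly from $\{1,\ldots,S\}$.
\end{algorithmic}
\end{algorithm}

With $M=mK$, one stage of Algorithm \ref{alg} takes $2m$ rounds. During the first $m$, the clients sample at $\x^s$ and compute $Q\x^s$. During the other $m$, they compute $\y^s$. Since $JQ=J$, we have $\bar y^s=\bar\nu^s$ for all $s$.

\begin{rem}
Momentum tracking comes from \cite{takezawa,dsmt,zhou}, and the use of momentum to control noise in proximal steps from \cite{xiao,gao}. Accumulating gradients during accelerated gossip follows \cite{lu,yuan}. Mixing before the proximal step, and comparing with the proximal point of the average, follow \cite{alghunaim,norm}. Unlike DEPOSITUM, Prox-FMT keeps the local model fixed while it samples, so noise reaches the model only after passing through $Q$.
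\end{rem}

\section{Theoretical Analysis}
\begin{defn}[Expected $\epsilon$-Stationary Point]
Let
\[
\mathcal M(\x,\bar\nu)=\frac1n\sum_{i=1}^n\dist^2\big(0,\partial\phi(x_i)\big)+L^2|\x_\perp|^2+\|\gf(\x)-\bar\nu\|^2.
\]
A random $\x$ is an expected $\epsilon$-stationary point if $\E\mathcal M\le\epsilon$. The last term is dropped for algorithms that keep no gradient estimate.
\end{defn}
The measure of \cite{zhou} has the proximal-gradient mapping in place of the distance. For $\alpha\beta\rho\le1/2$ it is at most $4\mathcal M$ (Appendix \ref{app:pre}), and for $h\equiv0$ the two agree. Both of our bounds therefore apply to it.

We compare the local models with the points $\hat x^0=x_0$ and $\hat x^s=P(\bar z^s)$, $s\ge1$. Define nonnegative numbers $D,X,Z,Y,E$ by
\begin{gather*}
D^2=\frac1{\alpha^2}\sum_{s=1}^S\E\|\hat x^s-\hat x^{s-1}\|^2,\qquad X^2=\sum_{s=1}^S\E|\x^s-\x^{s-1}|^2,\qquad Z^2=\sum_{s=1}^S\E|\z^s_\perp|^2,\\
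Y^2=\sum_{s=0}^S\E|\y^s_\perp|^2,\qquad E^2=\sum_{s=0}^S\E\|\gf(\x^s)-\bar\nu^s\|^2.
\end{gather*}
The next four statements suppose Assumptions \ref{a1} and \ref{a3}, either momentum rule, and
\begin{equation}\label{eq:cond}
QJ=JQ=J,\qquad\|Q-J\|\le\tfrac14,\qquad\alpha L\le\tfrac\theta{24},\qquad\alpha\beta\rho\le\tfrac12,\qquad M_0\ge M.
\end{equation}
They allow any initial tracker $\y^0$ computed from $\g^0$ with $\bar y^0=\bar g^0$ and $\zeta^2=\E|\y^0_\perp|^2<\infty$. In Algorithm \ref{alg}, $\zeta=0$. We begin with the descent relation.

\begin{prop}\label{p1}
We have
\[
D\le2\sqrt{\Delta/\alpha}+3E+\frac{8Z}\alpha,\qquad
\Big(\sum_{s=1}^S\E\mathcal M(\x^s,\bar\nu^s)\Big)^{1/2}\le2D+2E+\frac{7Z}\alpha.
\]
\end{prop}
Two lemmas bound the errors on the right in terms of the model movement $X$.

\begin{lem}\label{l:est}
We have $E\le LX/\theta+N_1$, where $N_1^2=\frac{\sigma^2}n\big(\frac1{\theta M_0}+\frac{2\theta S}M\big)$.
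\end{lem}
\begin{lem}\label{l:coupled}
With $N_2=\zeta+4\theta\sigma\sqrt{S\omega/M}$, we have
\[
X\le\alpha D+4Z,\qquad Z\le2\alpha Y,\qquad Y\le\tfrac13LX+\tfrac43N_2.
\]
\end{lem}
Solving these inequalities gives the convergence theorem.

\begin{thm}\label{t1}
Under Assumptions \ref{a1} and \ref{a3} and conditions \eqref{eq:cond}, with either momentum rule,
\begin{equation}\label{eq:t1}
\frac1S\sum_{s=1}^S\E\mathcal M(\x^s,\bar\nu^s)\le C\left[\frac\Delta{\alpha S}+\frac{\sigma^2}{n\theta M_0S}+\frac{\theta\sigma^2}{nM}+\frac{\theta^2\omega\sigma^2}M+\frac{\zeta^2}S\right].
\end{equation}
\end{thm}
The proofs are collected in the supplementary material. To express \eqref{eq:t1} in rounds, set
\[
L_\rho=L+\beta\rho,\qquad\kappa=\frac{\sigma^2}{K\epsilon},\qquad\Lambda=\log\Big(e+\min\Big\{\frac\kappa{\chi^2},\frac n\chi\Big\}\Big),\qquad\Lambda_n=\log\Big(e+\frac n\chi\Big).
\]

\begin{cor}\label{c1}
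Let Assumptions \ref{a1}--\ref{a3} hold and let $0<\epsilon\le L\Delta$. Take $Q$ and $m$ from Lemma \ref{l:filter} with $b=\max\{1,\min\{\kappa/\chi^2,n/\chi\}\}$, and choose
\[
\frac1\theta=\max\Big\{1,\frac\kappa{nm}\Big\},\quad M=mK,\quad M_0=\Big\lceil\frac1\theta\Big\rceil M,\quad\frac1\alpha=\frac{24L}\theta+2\beta\rho,\quad S=\Big\lceil\frac\Delta{\alpha\epsilon}\Big\rceil.
\]
Then the output satisfies $\E\mathcal M\le C\epsilon$. After rescaling $\epsilon$, Prox-FMT thus finds an expected $\epsilon$-stationary point in
\begin{equation}\label{eq:upper}
R\le C\left(\frac{L\Delta\sigma^2}{nK\epsilon^2}+\frac{L_\rho\Delta}\epsilon\,\chi\Lambda\right)
\end{equation}
rounds, including those spent on the initial batch.
\end{cor}
Since $T=RT_0$, $K=BT_0$ and $\Lambda\le\Lambda_n$, this gives the rate announced in the introduction for every batch size $B\ge1$. The first term of \eqref{eq:upper} is the cost of centralized mini-batch SGD. It dominates once $T$ reaches the order of
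\begin{equation}\label{eq:transient}
T_{\rm tr}=\frac{L_\rho^2\Delta}{L\sigma^2}\,nBT_0^2\chi^2\Lambda_n^2.
\end{equation}
For comparison, \eqref{eq:old} with $B=1$ gives a transient time of order $n^3T_0^8\chi^{16}$.

\begin{rem}\label{r:sync}
The initial synchronization can be replaced by mixing. Let $\zeta_0=|(\nabla\mathbf f(\x^0))_\perp|$, and set $\y^0=Q'\g^0$, where $Q'$ comes from Lemma \ref{l:filter} with $b'=\max\{b,\zeta_0^2/(L\Delta)\}$. Then $\zeta^2\le\zeta_0^2/b'+\sigma^2/(b\chi M)$. Since $S\ge L\Delta/(\theta\epsilon)\ge1/\theta$, inequality \eqref{eq:noisechoice} gives $\zeta^2/S\le2\epsilon$. The only change in \eqref{eq:upper} is an additive term $C\chi\log(e+\zeta_0^2/(L\Delta))$.
\end{rem}

We now show that the factor $\Lambda$ is necessary. In the hard problem, $N$ hidden directions must be found in order, and a query reveals the next one only with small probability. A client can join the search only after hearing of the previous direction. Progress is therefore limited by the size $V(r)$ of the largest ball of radius $r$ in $\mathcal G$. The next lemma provides networks with a prescribed spectral gap and small balls.

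\begin{lem}\label{l:graph}
Let $n\ge2$ and $1/2\le\lambda\le1-n^{-2}$. There are a network on $n$ clients that satisfies Assumption \ref{a2} with $\|W-J\|=\lambda$, and disjoint sets of clients $\mathcal V_1,\mathcal V_2$, such that
\[
|\mathcal V_1|,|\mathcal V_2|\ge\frac n{C_0},\qquad\dist_{\mathcal G}(\mathcal V_1,\mathcal V_2)\ge\frac\chi{C_0},\qquad V(r)\le C_0\chi e^{C_0r/\chi}\quad(r\ge0).
\]
\end{lem}

The search is described by the following \emph{level process}. Fix $N\ge3$. Clients in $\mathcal V_1$ \emph{own} the odd indices in $\{1,\ldots,N\}$, and clients in $\mathcal V_2$ own the even ones. Each pair $(i,t)$ of a client and a round is \emph{open}, independently, with probability at most $\eta$. All clients start at level $1$. In round $t$, a client $i$ at level $j-1$ is first promoted to level $j$ if it owns $j$ and $(i,t)$ is open. Then every client takes the largest level among itself and its neighbors.

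\begin{lem}\label{l:level}
Let $p_i$ be the probability that client $i$ has level $N$ after $R$ rounds. If $R<(N-2)\dist_{\mathcal G}(\mathcal V_1,\mathcal V_2)$, then $p_i=0$. Moreover, for every $a>0$,
\[
p_i\le e^{aR}\Big(\eta\sum_{r\ge1}e^{-ar}V(r)\Big)^{N-1}.
\]
\end{lem}
The proof counts chains of discoveries backward from the given client, so no union bound over the $n$ clients is needed.

\begin{thm}\label{t2}
Let $n\ge2$ and $1/2\le\lambda\le1-n^{-2}$, and take the network of Lemma \ref{l:graph}. Let $L,\Delta>0$, $\sigma\ge0$, $K\ge1$, $0<\epsilon\le cL\Delta$, and
\begin{equation}\label{eq:lower}
R\le c\left(\frac{L\Delta\sigma^2}{nK\epsilon^2}+\frac{L\Delta}\epsilon\,\chi\Lambda\right).
\end{equation}
There is a dimension $d$ with the following property. For every algorithm of Definition \ref{d:alg} with $R$ rounds, some instance with $h\equiv0$ and $x_0=0$ satisfies Assumptions \ref{a1} and \ref{a3} and
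\[
\frac1n\sum_{i=1}^n\E\|\nabla f(x_i)\|^2\ge2\epsilon.
\]
If also $L\Delta/\epsilon\ge C\log n$, the same bound holds for an output computed from the pooled final states of all clients, such as $\bar x$.
\end{thm}

\begin{cor}\label{c2}
Let $\beta\rho=\mathcal O(L)$, $1/2\le\lambda\le1-n^{-2}$ and $\epsilon\le cL\Delta$. The following hold in the worst case over Assumptions \ref{a1}--\ref{a3}.
\begin{enumerate}[i.]
\item The optimal number of rounds is $\Theta\big(\frac{L\Delta}\epsilon(\frac\kappa n+\chi\Lambda)\big)$.
\item The noiseless count $\mathcal O(\chi L\Delta/\epsilon)$ is attainable if and only if $K=\Omega((1-\lambda)\sigma^2/\epsilon)$.
\item Suppose that an algorithm guarantees the accuracy $\epsilon=A\sqrt{L\Delta\sigma^2/(nBT)}$ after $T$ iterations. Then $T\ge c_AT_{\rm tr}$, where $c_A>0$ depends only on $A$ and the bound on $\beta\rho/L$.
\end{enumerate}
\end{cor}
The threshold in (ii) does not decrease with $n$. By (iii), the two lower bounds of \cite{lu,yuan} cannot be attained together under a uniform per-round budget when $n/\chi\to\infty$. Table \ref{tab} compares the transient times.

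\begin{table}[ht]
\centering
\caption{Orders of the transient time for $B=T_0=1$ and fixed $L,\Delta,\sigma,\beta\rho$.}\label{tab}
\begin{tabular}{llccc}
\toprule
Result & Regularizer & General & $\chi=\Theta(n)$ & $\chi=\Theta(1)$\\
\midrule
DEPOSITUM \cite{zhou} & weakly convex & $n^3\chi^{16}$ & $n^{19}$ & $n^3$\\
norM-ED \cite{norm} & weakly convex & $n^3\chi^4$ & $n^7$ & $n^3$\\
ProxGT-SA \cite{xin} & convex & $n\chi^2\log^2n$ & $n^3\log^2n$ & $n\log^2n$\\
\textbf{Prox-FMT} & weakly convex & $n\chi^2\log^2(e+n/\chi)$ & $n^3$ & $n\log^2n$\\
\midrule
Lower bound \cite{lu,yuan} & zero & $n\chi^2$ & $n^3$ & $n$\\
\textbf{Theorem \ref{t2}} & zero & $n\chi^2\log^2(e+n/\chi)$ & $n^3$ & $n\log^2n$\\
\bottomrule
\end{tabular}\\[3pt]
{\footnotesize The entries for \cite{zhou,xin,lu,yuan} are computed from the rates or complexities stated there.}
\end{table}

\section{Conclusion}
We determined the round complexity of decentralized nonconvex composite FL up to an absolute constant. The upper bound treats the contraction of disagreement and the averaging of noise separately. The lower bound shows that the remaining logarithm is the time needed to bring enough clients into the search. The two bounds match for $\beta\rho=\mathcal O(L)$, which includes every convex regularizer, and for $1/2\le\lambda\le1-n^{-2}$. The upper bound also holds for $\beta\rho\gg L$, but we do not know whether its dependence on $\rho$ is then optimal. Our results are theoretical, and we have not evaluated Prox-FMT numerically.

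\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{zhou} Y. Zhou, X. Shi, X. Li, J. Zhong, G. Wen, and J. Cao, ``Decentralized nonconvex composite federated learning with gradient tracking and momentum,'' arXiv:2504.12742.
\bibitem{norm} K. Huang, S. Pu, and A. Nedi\'c, ``Distributed normal map-based stochastic proximal gradient methods over networks,'' arXiv:2412.13054.
\bibitem{fednmap} K. Huang, S. Pu, and K. H. Johansson, ``Achieving linear speedup for composite federated learning,'' arXiv:2602.03357.
\bibitem{xiao} T. Xiao, X. Chen, K. Balasubramanian, and S. Ghadimi, ``A one-sample decentralized proximal algorithm for non-convex stochastic composite optimization,'' in \emph{UAI}, 2023.
\bibitem{xin} R. Xin, S. Das, U. A. Khan, and S. Kar, ``A stochastic proximal gradient framework for decentralized non-convex composite optimization: Topology-independent sample complexity and communication efficiency,'' arXiv:2110.01594.
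\bibitem{deepstorm} G. Mancino-Ball, S. Miao, Y. Xu, and J. Chen, ``Proximal stochastic recursive momentum methods for nonconvex composite decentralized optimization,'' in \emph{AAAI}, 2023.
\bibitem{lu} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{ICML}, 2021.
\bibitem{yuan} K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, ``Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization,'' in \emph{NeurIPS}, 2022.
\bibitem{lmt} K. Huang and S. Pu, ``Distributed stochastic momentum tracking with local updates: Achieving optimal communication complexities,'' arXiv:2510.24155.
\bibitem{tyurin} A. Tyurin and P. Richt\'arik, ``On the optimal time complexities in decentralized stochastic asynchronous optimization,'' arXiv:2405.16218.
\bibitem{kovalev} D. A. Kovalev, A. B. Kupavskii, A. V. Rogozin, and D. V. Yarmoshik, ``On the complexity of decentralized optimization via global function parameters,'' \emph{Uspekhi Mat. Nauk}, vol. 81, no. 3, pp. 163--164, 2026.
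\bibitem{yarmoshik} D. Yarmoshik and M. Klimenko, ``A communication complexity lower bound for nonuniformly convex consensus optimization,'' arXiv:2606.12675.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{takezawa} Y. Takezawa, H. Bao, K. Niwa, R. Sato, and M. Yamada, ``Momentum tracking: Momentum acceleration for decentralized deep learning on heterogeneous data,'' \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{dsmt} K. Huang, S. Pu, and A. Nedi\'c, ``An accelerated distributed stochastic gradient method with momentum,'' arXiv:2402.09714.
\bibitem{gao} Y. Gao, A. Rodomanov, and S. U. Stich, ``Non-convex stochastic composite optimization with Polyak momentum,'' in \emph{ICML}, 2024.
\bibitem{alghunaim} S. A. Alghunaim, K. Yuan, and A. H. Sayed, ``A linearly convergent proximal gradient algorithm for decentralized optimization,'' in \emph{NeurIPS}, 2019.
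\bibitem{berthier} R. Berthier, F. Bach, and P. Gaillard, ``Accelerated gossip in networks of given dimension using Jacobi polynomial iterations,'' \emph{SIAM J. Math. Data Sci.}, vol. 2, 2020.
\bibitem{lyons} R. Lyons and S. Oveis Gharan, ``Sharp bounds on random walk eigenvalues via spectral embedding,'' \emph{Int. Math. Res. Not.}, 2018.
\bibitem{friedman} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, no. 910, 2008.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, pp. 71--120, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, pp. 165--214, 2023.
\end{thebibliography}

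\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\appendices

\section{Technical Preliminaries}\label{app:pre}
Let $\alpha\beta\rho\le1/2$. The proximal subproblem is strongly convex, so $x=P(z)$ if and only if $(z-x)/\alpha\in\beta\partial h(x)$. Monotonicity of $\partial h+\rho I$ gives
\[
\langle z-z',P(z)-P(z')\rangle\ge(1-\alpha\beta\rho)\|P(z)-P(z')\|^2.
\]
Hence $P$ is $2$-Lipschitz. If $v\in\partial\phi(x)$, then $x=P(x-\alpha\nabla f(x)+\alpha v)$. Therefore
\[
\alpha^{-1}\|x-P(x-\alpha\nabla f(x))\|\le2\dist(0,\partial\phi(x)),
\]
which is the stated comparison with the measure of \cite{zhou}.

Let $\mathbf r^s$ stack the vectors $r_i^s=x_i^s-\hat x^s$, and set $\z^0_\perp=0$. The Lipschitz bound and $\mathbf r^0=0$ give, for $s\ge0$,
\begin{equation}\label{eq:r}
\max\{|\x^s_\perp|,\|\bar r^s\|\}\le|\mathbf r^s|\le2|\z^s_\perp|.
\end{equation}

We call $(\sum_s\E|\mathbf u^s|^2)^{1/2}$ the \emph{accumulated norm} of a finite random sequence, with $\|\cdot\|$ in place of $|\cdot|$ for vectors in $\mathbb R^d$. It obeys the triangle inequality. Consequently, convolution with nonnegative weights multiplies it by at most the sum of the weights. All iterates are square integrable, by induction, because $P$ and $\nabla f_i$ are Lipschitz. Thus $D,X,Z,Y,E$ are finite.

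Write $\mathbf d^k=\nabla\mathbf f(\x^k)-\nabla\mathbf f(\x^{k-1})$ and $\bm\varepsilon^k=\g^k-\nabla\mathbf f(\x^k)$. The sequence $(\mathbf d^k)_{k=1}^S$ has accumulated norm at most $LX$. By Assumption \ref{a3}, the vectors $\varepsilon_i^k$ for distinct pairs $(i,k)$ are orthogonal in expectation. Hence, for $k\ge0$,
\begin{equation}\label{eq:noise}
\E\|\bar\varepsilon^0\|^2\le\frac{\sigma^2}{nM_0},\qquad\E\|\bar\varepsilon^k\|^2\le\frac{\sigma^2}{nM},\qquad\E|(Q-J)\bm\varepsilon^k|^2\le\frac{\omega\sigma^2}M.
\end{equation}

\section{Proof of Lemma \ref{l:filter}}
\begin{IEEEproof}
Below we construct a matrix $A$ with
\begin{equation}\label{eq:A}
AJ=JA=J,\qquad\|A-J\|\le1,\qquad\|A-J\|_F^2\le n/\chi.
\end{equation}
Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k=\lceil\chi\log(8\sqrt b)\rceil$, and let $H=\mathsf T_k(W/\lambda)/\mathsf T_k(1/\lambda)$. Applying $H$ takes $k$ rounds, and $HJ=JH=J$. Since
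\[
\mathsf T_k(1/\lambda)=\cosh\big(k\operatorname{artanh}\sqrt{1-\lambda^2}\big)\ge\tfrac12e^{k/\chi},
\]
we have $\|H-J\|\le1/(4\sqrt b)$. The matrix $Q=HA$ satisfies $Q-J=(H-J)(A-J)$, and both norm bounds follow from \eqref{eq:A}.

\emph{General networks.} Let $a=\lceil\chi\rceil$, and choose a maximal set of centers at pairwise distances greater than $2a$. Assign each client to its nearest center, breaking ties by the smallest index. Every client is within distance $2a$ of its center, and every shortest path to that center stays in the same cluster. Let $A$ average within each cluster. This takes at most $4a$ rounds, by summing up a shortest-path tree and broadcasting back. The clusters depend only on the network and are fixed in advance.

The matrix $A-J$ is an orthogonal projection whose rank is the number of clusters minus one. If there are at least two clusters, each contains the ball of radius $a$ around its center, and this ball has more than $a$ clients. The rank is therefore at most $n/\chi$, which proves \eqref{eq:A}.

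\emph{Edge weights at least $w_{\min}$.} This construction is in the spirit of \cite{berthier}, with an eigenvalue count of the type found in \cite{lyons}. Let $\tau_1\le\cdots\le\tau_{n-1}$ be the eigenvalues of $I-W$ on $\mathbf 1^\perp$. Let $u$ be a unit vector in the span of the first $j$ eigenvectors, so that $\sum_{\{i,l\}}w_{il}(u_i-u_l)^2\le\tau_j$, where the sum runs over edges. After changing its sign if necessary, $u$ has an entry equal to $\|u\|_\infty$. It also has a nonpositive entry. Along a simple path between the two, the Cauchy--Schwarz inequality for the positive part $u^+$ gives
\[
\|u\|_\infty^2\le\sum_{\{i,l\}\in\text{path}}|u_i^+-u_l^+|(u_i^++u_l^+)\le2\sqrt{\tau_j/w_{\min}}.
\]
This bounds every diagonal entry of the projection onto the span. Taking the trace yields $\tau_j\ge w_{\min}j^2/(4n^2)$.

Now let $a=\lceil6\chi/\sqrt{w_{\min}}\rceil$ and $\mathsf F(t)=(1-\mathsf T_a(t))/(a^2(1-t))$. This polynomial has degree $a-1$, and $\mathsf F(\cos t)=\sin^2(at/2)/(a^2\sin^2(t/2))$. Hence $\mathsf F(1)=1$ and $0\le\mathsf F(t)\le\min\{1,2/(a^2(1-t))\}$ on $[-1,1)$. For $A=\mathsf F(W)$,
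\[
\|A-J\|_F^2\le\int_0^\infty\min\Big\{1,\frac{8n^2}{a^2w_{\min}t^2}\Big\}\,dt=\frac{2\sqrt8\,n}{a\sqrt{w_{\min}}}\le\frac n\chi,
\]
so \eqref{eq:A} holds again.
\end{IEEEproof}

\section{Proof of Proposition \ref{p1}}
\begin{IEEEproof}
Since $JQ=J$ and $\bar y^s=\bar\nu^s$,
\begin{equation}\label{eq:inexact}
\bar z^{s+1}=\bar x^s-\alpha\bar\nu^s=\hat x^s-\alpha\big(\nabla f(\hat x^s)+e^s\big),\qquad e^s=\bar\nu^s-\nabla f(\hat x^s)-\bar r^s/\alpha.
\end{equation}
Smoothness gives $\|e^s\|\le\|\bar\nu^s-\gf(\x^s)\|+(L+1/\alpha)|\mathbf r^s|$. By \eqref{eq:r} and $\alpha L\le1/4$, the accumulated norm of $(e^s)_{s=0}^{S-1}$ is at most $E+5Z/(2\alpha)$.

Put $u=\hat x^{s+1}-\hat x^s$. Comparing the minimizer $\hat x^{s+1}$ of the proximal subproblem with $\hat x^s$, we get
\[
\beta h(\hat x^{s+1})+\langle\nabla f(\hat x^s)+e^s,u\rangle+\frac{\|u\|^2}{2\alpha}\le\beta h(\hat x^s).
\]
Add $f(\hat x^{s+1})\le f(\hat x^s)+\langle\nabla f(\hat x^s),u\rangle+\frac L2\|u\|^2$, and use $|\langle e^s,u\rangle|\le2\alpha\|e^s\|^2+\|u\|^2/(8\alpha)$. This gives
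\[
\phi(\hat x^{s+1})\le\phi(\hat x^s)-\frac{\|u\|^2}{4\alpha}+2\alpha\|e^s\|^2.
\]
Summing over $s$ and taking expectations yields $D^2\le4\Delta/\alpha+8(E+5Z/(2\alpha))^2$. The first claim follows.

For $s\ge1$, the vector $v_i^s=\nabla f(x_i^s)+(z_i^s-x_i^s)/\alpha$ belongs to $\partial\phi(x_i^s)$. By \eqref{eq:inexact},
\[
v_i^s=\nabla f(x_i^s)-\nabla f(\hat x^{s-1})-\frac{x_i^s-\hat x^{s-1}}\alpha-e^{s-1}+\frac{z_i^s-\bar z^s}\alpha.
\]
The stacked vectors $x_i^s-\hat x^{s-1}$ have accumulated norm at most $\alpha D+2Z$. Hence that of $(\mathbf v^s)$ is at most
\[
\frac54\Big(D+\frac{2Z}\alpha\Big)+E+\frac{5Z}{2\alpha}+\frac Z\alpha=\frac54D+E+\frac{6Z}\alpha.
\]
The other two terms of $\mathcal M$ contribute at most $2LZ\le Z/(2\alpha)$ and $E$. Adding the three contributions proves the second claim.
\end{IEEEproof}

\section{Proof of Lemma \ref{l:est}}
\begin{IEEEproof}
We have $\bm\nu^s=A_s\g^0+\sum_{k=1}^sa_{s-k}\g^k$. Summation by parts on the exact gradients gives
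\[
\bar\nu^s-\gf(\x^s)=-\sum_{k=1}^sA_{s-k+1}\bar d^k+\Big(A_s\bar\varepsilon^0+\sum_{k=1}^sa_{s-k}\bar\varepsilon^k\Big).
\]
By \eqref{eq:weights}, $\sum_lA_l\le1/\theta$, so the first sum has accumulated norm at most $LX/\theta$. By orthogonality, \eqref{eq:noise} and $\sum_la_l^2\le a_0\le2\theta$, the term in parentheses has second moment at most $A_s^2\sigma^2/(nM_0)+2\theta\sigma^2/(nM)$. The last summand is absent for $s=0$. Since $\sum_sA_s^2\le1/\theta$, these moments sum to at most $N_1^2$.
\end{IEEEproof}

\section{Proof of Lemma \ref{l:coupled}}
\begin{IEEEproof}
The first inequality follows from \eqref{eq:r} and $x_i^s-x_i^{s-1}=\hat x^s-\hat x^{s-1}+r_i^s-r_i^{s-1}$.

Next, $\z^s_\perp=(Q-J)\x^{s-1}_\perp-\alpha\y^{s-1}_\perp$. By \eqref{eq:r}, $|\z^s_\perp|\le\frac12|\z^{s-1}_\perp|+\alpha|\y^{s-1}_\perp|$. Thus $Z\le Z/2+\alpha Y$, which is the second inequality.

For the third, use $\y^s_\perp=(Q-J)\y^{s-1}_\perp+(Q-J)(\bm\nu^s-\bm\nu^{s-1})$ and
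\begin{align*}
\bm\nu^s-\bm\nu^{s-1}&=\sum_{k=1}^sa_{s-k}(\g^k-\g^{k-1})\\
&=\sum_{k=1}^sa_{s-k}\mathbf d^k+\Big(a_0\bm\varepsilon^s+\sum_{k=1}^{s-1}(a_{s-k}-a_{s-k-1})\bm\varepsilon^k-a_{s-1}\bm\varepsilon^0\Big).
\end{align*}
The first sum in the last line has accumulated norm at most $LX$. The weights are nonincreasing, so the absolute values of the coefficients in parentheses add up to $2a_0\le4\theta$. By \eqref{eq:noise}, the image of that term under $Q-J$ has accumulated norm at most $4\theta\sigma\sqrt{S\omega/M}$. Therefore
\[
Y\le\zeta+\tfrac14Y+\tfrac14LX+4\theta\sigma\sqrt{S\omega/M},
\]
and rearranging completes the proof.
\end{IEEEproof}

\section{Proofs of Theorem \ref{t1} and Corollary \ref{c1}}
\begin{IEEEproof}[Proof of Theorem \ref{t1}]
Let $U=D+8Y$ and $\Xi=2\sqrt{\Delta/\alpha}+3N_1+32N_2$. Lemma \ref{l:coupled} gives $X\le\alpha U$. By Proposition \ref{p1} and Lemmas \ref{l:est} and \ref{l:coupled},
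\[
U\le2\sqrt{\Delta/\alpha}+3E+24Y\le\Xi+\Big(\frac3\theta+8\Big)LX\le\Xi+\frac{11\alpha L}\theta U\le\Xi+\frac U2.
\]
Hence $U\le2\Xi$ and $E\le U/24+N_1\le\Xi/2$. The second part of Proposition \ref{p1} now gives
\[
\Big(\sum_{s=1}^S\E\mathcal M(\x^s,\bar\nu^s)\Big)^{1/2}\le2D+14Y+2E\le5\Xi.
\]
Squaring and dividing by $S$ proves \eqref{eq:t1}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{c1}]
The parameters satisfy \eqref{eq:cond}, and $\zeta=0$. Since $\Delta/(\alpha\epsilon)\ge24/\theta$, we have $\lceil1/\theta\rceil\le S\le2\Delta/(\alpha\epsilon)$. The first term of \eqref{eq:t1} is at most $\epsilon$. The next two satisfy
\[
\frac{\sigma^2}{n\theta M_0S}\le\frac{\theta\sigma^2}{nM}=\frac{\theta\kappa\epsilon}{nm}\le\epsilon.
\]
For the fourth term,
\begin{equation}\label{eq:noisechoice}
\frac{\theta^2\omega\sigma^2}M\le\frac{\theta\sigma^2}{b\chi M}=\frac{\theta\kappa\epsilon}{b\chi m}\le\epsilon.
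\end{equation}
The last step uses $m\ge\chi$ if $b\ge\kappa/\chi^2$, and $\theta\kappa\le nm$ if $b\ge n/\chi$. One of these cases always holds. Finally, $m/\theta\le m+\kappa/n$, so the number of rounds is
\[
m\lceil1/\theta\rceil+2mS\le3mS\le\frac{6\Delta}\epsilon\Big(\frac{24L\kappa}n+(24L+2\beta\rho)m\Big).
\]
As $m\le C\chi\Lambda$, this is \eqref{eq:upper}.
\end{IEEEproof}

\section{Proof of Lemma \ref{l:graph}}
Friedman's theorem \cite{friedman} implies that, for every sufficiently large $n'$, some $4$-regular multigraph on $n'$ vertices has second adjacency eigenvalue at most $7/2$. Deleting loops and merging parallel edges reduces its Laplacian gap by a factor of at most $4$. Using paths for the finitely many other sizes, we obtain, for every $n'\ge2$, a connected simple graph on $n'$ vertices with degrees at most $4$ and Laplacian gap at least $c_0$. We subdivide its edges, as in \cite{kovalev}.

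\begin{IEEEproof}
The hypothesis means $\sqrt2\le\chi\le n$. For $n<12$, take the complete graph, $W=\lambda I+(1-\lambda)J$, and two singletons. Otherwise let $\ell=\lceil\chi/12\rceil\le\min\{\chi,n/6\}$ and $n'=\lfloor n/(3\ell)\rfloor\ge2$.

Take the graph above on $n'$ \emph{branch vertices}. It has between $n'-1$ and $2n'$ edges. Insert the other $n-n'$ vertices into its edges as evenly as possible, and call the result $\mathcal G_0$. Each edge becomes a path, which we call a \emph{segment}. Since $3\ell n'\le n\le9\ell(n'-1)$, every segment has length at least $(n-n')/(2n')\ge\ell$ and at most $2+(n-n')/(n'-1)\le10\ell$.

\emph{Balls.} A segment has at most $11\ell$ vertices and meets at most six other segments. A shortest path of length at most $r$ crosses at most $r/\ell$ complete segments. A ball of radius $r$ in $\mathcal G_0$ therefore has at most $11\ell\cdot7^{1+r/\ell}$ vertices.

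\emph{Two distant sets.} If $\ell<8$, split the vertices into two nearly equal parts. If $\ell\ge8$, number the vertices of each segment by $0,\ldots,l$, where $l$ is its length. Put the positions in $[1,l/8]$ into $\mathcal V_1$ and those in $[l/4,3l/4]$ into $\mathcal V_2$. Each set receives at least $l/16$ vertices from the segment, and the lengths add up to at least $n-1$. In both cases, the sets have at least $n/32$ elements and are at distance at least $\ell/8$.

\emph{Spectral gap.} Let $\mathcal L$ be the Laplacian of $\mathcal G_0$ and let $u\in\mathbb R^n$. Write $u^\top\mathcal Lu=\sum_e\mathcal E_e$ as a sum over segments. Any two vertices $i,j$ of a segment $e$ satisfy $(u_i-u_j)^2\le10\ell\mathcal E_e$. If $u_*$ is the mean of $u$ over the branch vertices, it follows that
\[
\sum_{j\text{ branch}}(u_j-u_*)^2\le\frac{10\ell}{c_0}u^\top\mathcal Lu.
\]
Choose an endpoint $j(e)$ of each segment. Each branch vertex is chosen at most four times, so
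\[
\sum_i(u_i-u_*)^2\le\sum_e11\ell\big[2(u_{j(e)}-u_*)^2+20\ell\mathcal E_e\big]\le\Big(\frac{880}{c_0}+220\Big)\ell^2u^\top\mathcal Lu.
\]
Thus $W_0=I-\mathcal L/8$ is stochastic and positive semidefinite, has a positive diagonal, and satisfies $\|W_0-J\|\le1-c_1/\chi^2$.

Let $k=\lceil2/c_1\rceil$. Since $\chi^{-2}\le1/2$, we have $1-\|W_0^k-J\|\ge1-e^{-2/\chi^2}\ge\chi^{-2}$. Hence $W=(1-t)I+tW_0^k$ has $\|W-J\|=\lambda$ for some $t\in(0,1]$. Its graph $\mathcal G$ joins the vertices within distance $k$ in $\mathcal G_0$. Passing from $\mathcal G_0$ to $\mathcal G$ divides distances by at most the absolute constant $k$, so the bounds above prove the lemma.
\end{IEEEproof}

\section{Proof of Lemma \ref{l:level}}
\begin{IEEEproof}
Suppose that client $i$ has level $N$ after round $R$, and set $(i_{N+1},t_{N+1})=(i,R+1)$. A level $j\ge2$ held by any client originates in a promotion to $j$, and the promoted client had level $j-1$ at the start of that round. Tracing back, we find open pairs $(i_j,t_j)$, $2\le j\le N$, such that $i_j$ owns $j$ and
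\[
r_j:=t_{j+1}-t_j\ge\max\{1,\dist_{\mathcal G}(i_j,i_{j+1})\},\qquad\sum_{j=2}^Nr_j\le R.
\]
The clients $i_2,\ldots,i_N$ alternate between $\mathcal V_2$ and $\mathcal V_1$, which proves the first claim.

The gaps $r_j$ determine the times. Given the gaps, the clients can be chosen backward from $i$ in at most $\prod_jV(r_j)$ ways. The $N-1$ pairs are distinct, so all are open with probability at most $\eta^{N-1}$. Hence
\[
p_i\le\sum_{r_2+\cdots+r_N\le R}\ \prod_{j=2}^N\eta V(r_j)\le e^{aR}\sum_{r_2,\ldots,r_N\ge1}\ \prod_{j=2}^N\eta e^{-ar_j}V(r_j),
\]
which is the second claim.
\end{IEEEproof}

\section{Proofs of Theorem \ref{t2} and Corollary \ref{c2}}
The chain below is a variant of that of Carmon et al.\ \cite{carmon}. The Bernoulli oracle and the random embedding are adapted from Arjevani et al.\ \cite{arjevani}. The split between two sets of clients follows \cite{scaman,lu}. We verify all the properties that we use.

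\subsection{The Chain}
Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define
\[
\Phi(t)=4+2\arctan t,\qquad\psi(s,t)=\Psi(-s)\Phi(-t)-\Psi(s)\Phi(t),\qquad\Gamma(t)=1-\Psi(2|t|).
\]
Then $|\psi|\le8$, and $\psi$ has bounded first and second derivatives. It vanishes, together with its gradient, when $|s|\le1/2$. Both of its partial derivatives are nonpositive, and $\partial_t\psi\le-1$ when $|s|\ge1$ and $|t|\le1$. The smooth function $\Gamma$ equals $1$ for $|t|\le1/4$ and $0$ for $|t|\ge1/2$.

For $z\in\mathbb R^N$, put $z_0=1$ and $H(z)=\sum_{j=1}^N\psi(z_{j-1},z_j)$. If $|z_N|<1$, the first index $j$ with $|z_j|<1$ satisfies
\begin{equation}\label{eq:big}
|z_j|<1,\qquad\partial_jH(z)\le-1.
\end{equation}
Let $\Theta_j(z)=\prod_{k=j}^N\Gamma(z_k)$, and let $\xi$ be Bernoulli with mean $p\in(0,1]$. For $i\in\mathcal V_a$, $a\in\{1,2\}$, define
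\[
H_i(z,\xi)=\frac n{|\mathcal V_a|}\sum_{j\text{ owned by }i}\psi(z_{j-1},z_j)\Big[1+\Big(\frac\xi p-1\Big)\Theta_j(z)\Big].
\]
Set $H_i=0$ for the other clients. The functions $\E_\xi H_i$ have average $H$. By Lemma \ref{l:graph}, their gradients have norm at most $C_1\sqrt N$. Their Hessians are tridiagonal with bounded entries, and so have bounded norm.

To bound the variance, note that $\Gamma'^2\le2\|\Gamma''\|_\infty(1-\Gamma)$, because $1-\Gamma$ is nonnegative. Hence
\[
\|\nabla\Theta_j(z)\|^2\le C\sum_{k\ge j}(1-\Gamma(z_k))\prod_{l\ge j,\,l\ne k}\Gamma(z_l)\le C,
\]
as the sum is the probability that exactly one of certain independent events fails. The gradient of $\psi(z_{j-1},z_j)\Theta_j(z)$ is thus bounded. It is nonzero only if $|z_{j-1}|>1/2$ and $|z_k|<1/2$ for all $k\ge j$, which holds for at most one $j$. The variance of $\nabla H_i(z,\xi)$ is therefore at most $C(1/p-1)$.

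\subsection{The Instance}
Split $\mathbb R^d$ into $N$ blocks of dimension $d_0$. Let $u_j$ be supported on block $j$, with independent uniform entries $\pm d_0^{-1/2}$. The matrix $U=[u_1,\ldots,u_N]$ has independent orthonormal columns.

Let $q(x)=\Gamma(\|x\|/(4\varrho))\,x$. This map is the identity for $\|x\|\le\varrho$ and vanishes for $\|x\|\ge2\varrho$. Direct differentiation gives $\|q\|\le2\varrho$, $\|Dq\|\le C_2$ and $\|D^2q\|\le C_2/\varrho$ in every dimension. Take $\varrho=2(C_1C_2+1)\sqrt N$ and
\[
\tilde F_i(x,\xi)=H_i(U^\top q(x),\xi)+\tfrac14\|x\|^2,\qquad\tilde f(x)=H(U^\top q(x))+\tfrac14\|x\|^2.
\]
By the chain rule and $\varrho\ge\sqrt N$, each $\E_\xi\tilde F_i$ is $C_3$-smooth, and $\nabla\tilde F_i$ has variance at most $C_3(1/p-1)$. Also, $\tilde f(0)-\inf\tilde f\le16N$. We claim that
\begin{equation}\label{eq:stuck}
|\langle u_N,q(x)\rangle|<1\quad\Longrightarrow\quad\|\nabla\tilde f(x)\|\ge1/2.
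\end{equation}
If $\|x\|\ge\varrho$, then $\|\nabla\tilde f(x)\|\ge\varrho/2-C_1C_2\sqrt N\ge1$. Otherwise $q$ is the identity near $x$. With $z=U^\top x$ and $j$ from \eqref{eq:big}, we then have $\langle u_j,\nabla\tilde f(x)\rangle=\partial_jH(z)+z_j/2\le-1/2$. This proves \eqref{eq:stuck}.

Finally, set
\[
\delta=\frac{4C_3\sqrt\epsilon}L,\qquad F_i(x,\xi)=\frac{L\delta^2}{C_3}\tilde F_i(x/\delta,\xi),\qquad N=\Big\lfloor\frac{L\Delta}{256C_3\epsilon}\Big\rfloor,\qquad\frac1p=1+\frac{\sigma^2}{16C_3\epsilon}.
\]
For small $c$ we have $N\ge3$. The scaling multiplies gradients by $4\sqrt\epsilon$ and values by $16C_3\epsilon/L$. Hence Assumptions \ref{a1} and \ref{a3} hold for every $U$, and the conclusion of \eqref{eq:stuck} becomes $\|\nabla f(\delta x)\|^2\ge4\epsilon$. Below we use the unscaled coordinates.

\subsection{Reduction to the Level Process}
Draw in advance the $K$ samples of each client in each round, and call $(i,t)$ open if one of them equals $1$. This defines a level process with $\eta=Kp$, which is independent of $U$.

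Consider a \emph{censored run} of the algorithm, with the same seed and samples. If client $i$ has level $l$ after the promotion step of round $t$, all its queries in that round are answered with $u_{l+1},\ldots,u_N$ replaced by zero. The free gradients at $x_0=0$ depend on $U$ only through $u_1$, since all terms with $j\ge2$ vanish near $z=0$. Condition on the seed and on all samples. By induction over time, every query, message and output of a client at level $l$ in the censored run is a function of $u_1,\ldots,u_l$.

For a query or output $x$ at level $l$, and any $k>l$, Hoeffding's inequality therefore gives
\[
\Pr\big(|\langle u_k,q(x)\rangle|\ge1/4\big)\le2\exp\big(-d_0/(128\varrho^2)\big).
\]
There are at most $nKR+n+1$ such points, counting a pooled output, to which we assign the largest final level. Choose $d_0$ so large that, with probability at least $3/4$, all these inner products are below $1/4$ in absolute value. Call this event $\mathcal A$.

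On $\mathcal A$, every censored answer is the true answer. To see this, consider a query of client $i$ at level $l$, and the open set where $|z_k|<1/4$ for all $k>l$. The terms of $H_i(z,\xi)$ behave as follows on this set.
\begin{itemize}
\item Terms with $j\le l$ do not depend on $z_{l+1},\ldots,z_N$, because $\Gamma(z_k)=1$ for $k>l$.
\item Terms with $j\ge l+2$ vanish, because $|z_{j-1}|<1/2$.
\item The term $j=l+1$ is present only if $i$ owns $l+1$. In that case $i$ does not own $l$, so it began the round at level $l$ and was not promoted. Thus $(i,t)$ is not open and $\xi=0$. The term then contains the factor $1-\Theta_{l+1}(z)=0$.
\end{itemize}
So the true and censored functions agree near the query. By induction over the queries, the two runs coincide on $\mathcal A$. By \eqref{eq:stuck}, the output of client $i$ in the scaled problem satisfies
\begin{equation}\label{eq:reduction}
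\Pr\big(\|\nabla f(x_i)\|^2\ge4\epsilon\big)\ge\tfrac34-p_i.
\end{equation}

\subsection{Completion of the Proofs}
\begin{IEEEproof}[Proof of Theorem \ref{t2}]
By Lemmas \ref{l:graph} and \ref{l:level}, each of the following conditions implies $p_i\le e^{-(N-1)}$.
\begin{enumerate}[i.]
\item $R<(N-2)\chi/C_0$. In this case $p_i=0$.
\item $R\le(N-1)/(e^2\eta n)$. Take $a=e^2\eta n$. Since $V(r)\le n$, we have $\eta\sum_re^{-ar}V(r)\le\eta n/a=e^{-2}$.
\item $\tau:=\log\frac1{C_0\eta\chi^2}\ge2$ and $R\le\frac{(N-1)\chi\tau}{2(C_0+1)}$. Take $a=(C_0+1)/\chi$. Then $\eta\sum_re^{-ar}V(r)\le C_0\eta\chi^2=e^{-\tau}$, so $p_i\le e^{-(N-1)\tau/2}$.
\end{enumerate}
We have $1/\eta\ge\kappa/(16C_3)$, so the threshold in (ii) is at least $cN\kappa/n$. If $\kappa/\chi^2$ exceeds a suitable absolute constant, then $\tau\ge\max\{2,\Lambda/2\}$, and the threshold in (iii) is at least $cN\chi\Lambda$. Otherwise $\Lambda\le C$, and the threshold in (i) is at least $cN\chi\Lambda$. Since $N$ has the order of $L\Delta/\epsilon$, condition \eqref{eq:lower} with a small enough constant implies one of (i)--(iii).

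Thus $p_i\le e^{-2}<1/4$, and \eqref{eq:reduction} gives $\E\|\nabla f(x_i)\|^2\ge2\epsilon$ for every $i$, where the expectation includes $U$. Average over $i$, and fix a value of $U$ for which the conditional average is at least $2\epsilon$. This proves the first claim.

If $L\Delta/\epsilon\ge C\log n$, then $\sum_ip_i\le ne^{-(N-1)}\le1/4$. With probability at least $3/4$, no client reaches level $N$, and the same argument applies to the pooled output.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{c2}]
Part (i) combines Corollary \ref{c1} and Theorem \ref{t2}.

By (i), the noiseless count is attainable exactly when $\kappa=\mathcal O(n\chi)$ and $\Lambda=\mathcal O(1)$. Both follow from $\kappa=\mathcal O(\chi^2)$, because $\chi\le n$. Conversely, $\Lambda=\mathcal O(1)$ forces $\kappa=\mathcal O(\chi^2)$ or $n=\mathcal O(\chi)$. In the latter case, $\kappa=\mathcal O(n\chi)=\mathcal O(\chi^2)$ as well. This proves (ii).

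In (iii), the value of $\epsilon$ means that $R=A^2(L\Delta/\epsilon)\kappa/n$. Theorem \ref{t2} gives $A^2\kappa/n\ge c\chi$. Hence $\kappa/\chi^2\ge cA^{-2}n/\chi$, and so $\Lambda\ge c_A\Lambda_n$. Applying Theorem \ref{t2} again, we get $T/T_0\ge c_AL\Delta\chi\Lambda_n/\epsilon$. Substituting $\epsilon$ and squaring yields $T\ge c_AL\Delta\,nBT_0^2\chi^2\Lambda_n^2/\sigma^2$, which has the order of \eqref{eq:transient}.
\end{IEEEproof}

\end{document}
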